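# Quadratic and Nearly Linear High-Probability Complexity of Restarted PDHG for Sub-Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen Xiong's high-probability iteration bounds for the restarted primal-dual hybrid gradient method (rPDHG) on random linear programs with $m$ constraints, $n$ variables, a sub-Gaussian matrix and a planted solution. For the same model and algorithm, we show that the optimal basis is identified in $O(mn\ln(3/\delta)/\delta)$ iterations, with probability $1-\delta$ up to exponentially small terms. The previous bound was $\widetilde O(n^{2.5}m^{0.5}/\delta)$. If $m$ is not too close to $n$, the planted components have densities bounded below near zero, and the restart test carries a simple safeguard, then the bound falls to $\widetilde O(n/\delta)$. This holds for every sub-Gaussian matrix, including random signs, and is below the conjectured $\widetilde O(n^{1.5}/\delta)$. Some condition on the solution is necessary: for one distribution in the model, rPDHG needs $\widetilde\Omega(n^{1.5}/\delta)$ iterations with probability $\Omega(\delta)$. Our upper bounds also hold for warm starts, and in that form they are tight up to logarithms.

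## 1. Introduction

The restarted primal-dual hybrid gradient method (rPDHG) of Applegate et al. [1] solves linear programs (LPs) using only matrix-vector products, and it underlies the solver PDLP [2]. On an LP with a unique optimum, a run has two stages. Stage I finds the optimal basis, and Stage II converges at a rate determined by that basis. The worst-case bounds involve condition measures that can be exponentially large.

Xiong [15] proved that both stages take polynomial time with high probability in a sub-Gaussian version of Todd's model [13]. When $m=n/2$, the Stage-II bound is linear in $n$, but the Stage-I bound has order $n^3$, or $n^{2.5}$ for Gaussian matrices. Based on experiments, Xiong conjectured the order $n^{1.5}$. This suggests three questions.

- **Q1.** How far can the Stage-I bound be lowered without changing the model or the method?
- **Q2.** When is Stage I nearly linear, and does this require a Gaussian matrix?
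- **Q3.** Which Stage-I costs are unavoidable?

We find that the answers depend on the small components of the optimal solution.

### 1.1. Outline and contributions

We consider the primal-dual pair
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: s=c-A^\top y\ge0\},$$
where $A\in\mathbb R^{m\times n}$ and $d:=n-m\ge1$. Section 2 describes rPDHG, Section 3 states the results, and Sections 4–6 prove them. Table 1 gives a preview.

**Table 1.** Stage-I bounds when $m$ is not too close to $n$.

| Result | Matrix | Law of the solution | Iterations |
|---|---|---|---|
| [15, Theorem 3.1] | sub-Gaussian | any in the model | $\widetilde O(n^{2.5}m^{0.5}/\delta)$ |
| [15, Theorem 3.2] | Gaussian | any in the model | $\widetilde O(n^{2.5}/\delta)$ |
| Theorem 3.1 | sub-Gaussian | any in the model | $O(mn\ln(3/\delta)/\delta)$ |
| Theorem 3.2 (safeguarded) | sub-Gaussian | exponent $\alpha\in[0,1]$ | $\widetilde O(nm^{1-\alpha}/\delta)$ |
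| Theorem 3.3 | Gaussian | one in the model | $\widetilde\Omega(n^{1.5}/\delta)$ |
| Theorem 3.4 (warm start) | Gaussian | one for each $\alpha$ | $\widetilde\Omega(nm^{1-\alpha}/\delta)$ |

The exponent $\alpha$ measures the mass near zero (Condition 3.1). The folded Gaussian solutions in the experiments of [15] have $\alpha=1$.

### 1.2. Related work

The analysis in [15] rests on the deterministic bound of Xiong [14], which contains the $\ell_1$ norm of the solution. Our Proposition 4.6 uses similar tableau quantities, together with the restart argument of [1], but contains only the Euclidean distance to the optimum.

Theorem 3.2 comes from a quadratic error bound assembled from many scales. Fercoq [4] analyzed restarted PDHG under a quadratic error bound, and Xiong and Freund [16] showed the benefit of considering level sets of different sizes. Our contribution is to estimate such a bound for random data. Identification by unrestarted PDHG is studied by Lu and Yang [8] and by Liu, Lu and Ge [7], with instance-dependent bounds. Our lower bounds use slow drift along an edge, a mechanism that also appears in a deterministic example of Koubaa and Mareček [6].

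We use the random matrix estimates of Rudelson and Vershynin [10, 11]. Eliminating most columns in order to control a few coordinates is an idea from their work on delocalization [12]. Lemma 5.1(b) is related to Gordon's theorem [5] and to the universality results of Oymak and Tropp [9]. We prove it directly because our matrix has dependent entries and we need exponentially small failure probability.

### 1.3. Notation

We write $[m]=\{1,\dots,m\}$, $v_\pm=\max\{\pm v,0\}$ and $\ln^+t=\max\{0,\ln t\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Columns and column submatrices are denoted by $A_j$ and $A_I$, the $i$-th largest singular value by $\sigma_i(\cdot)$, and the pseudoinverse by $\dagger$. We split $A=(B,N)$ with $B$ square, and split vectors accordingly as $(x_B,x_N)$.

The constant $C$ may change from line to line. It depends only on the parameters allowed in the statement being proved. Tildes hide logarithmic factors.

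## 2. Restarted PDHG for Linear Programming

Let $L(x,y)=c^\top x+b^\top y-y^\top Ax$ on $Z=\mathbb R^n_+\times\mathbb R^m$. One PDHG step maps $z=(x,y)$ to
$$x^+=\big(x-\tau(c-A^\top y)\big)_+,\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big).\tag{2.1}$$
Let $\lambda$ be the smallest nonzero singular value of $A$, and let $\kappa=\|A\|/\lambda$. As in [15], the step sizes are $\tau=1/(2\kappa)$ and $\sigma=\tau/\lambda^2$.

Up to a scalar factor that does not affect restarts, the usual PDHG norm is given by $\|z\|_M^2=z^\top Mz=\|x\|^2+2\tau y^\top Ax+\lambda^2\|y\|^2$. It satisfies
$$\tfrac12\big(\|x\|^2+\lambda^2\|y\|^2\big)\le\|z\|_M^2\le\tfrac32\big(\|x\|^2+\lambda^2\|y\|^2\big).\tag{2.2}$$
The normalized duality gap of [1] is
$$\rho(r;z)=r^{-1}\max\{L(x,\hat y)-L(\hat x,y):\hat z\in Z,\ \|\hat z-z\|_M\le r\}.$$

The method starts at $z_0=0$. Outer loop $\ell$ takes PDHG steps from $z_\ell$, maintains the average $\bar z$ of the resulting iterates, and ends by setting $z_{\ell+1}=\bar z$. Loop $0$ has one step. Put $r_\ell=\|z_\ell-z_{\ell-1}\|_M$ and $\rho_\ell=\rho(r_\ell;z_\ell)$. Loop $\ell\ge1$ ends as soon as
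$$\rho(\|\bar z-z_\ell\|_M;\bar z)\le\theta_\ell/e,\qquad\text{where }\ \theta_\ell=\max\{\rho_\ell,\omega\theta_{\ell-1}\},\quad\theta_0=r_1.\tag{2.3}$$

Here $\omega\in[0,1/e]$ is fixed. **The choice $\omega=0$ is exactly the method of [15].** We call the method *safeguarded* if $\omega>0$. The safeguard only prevents the reference value $\theta_\ell$ from falling by more than a factor $1/\omega$ in one loop.

## 3. High-Probability Computational Guarantees of rPDHG

### 3.1. Probabilistic linear programming model

A random variable $X$ is sub-Gaussian with parameter $\varsigma$ if $\mathrm E\,e^{t(X-\mathrm EX)}\le e^{\varsigma^2t^2/2}$ for all $t$.

**Definition 3.1 (the model of [15]).** The matrix $A$ is a *sub-Gaussian matrix*: its entries are i.i.d. with mean zero, variance one and parameter $\sigma_A$. The vector $u\in\mathbb R^n_+$ is independent of $A$. Its components are independent, with densities at most one, means at most $\mu_u$ and sub-Gaussian parameters at most $\sigma_u$. Set $x^\star=(u_B,0)$, $s^\star=(0,u_N)$ and $b=Ax^\star$, and let $c$ be the projection of $s^\star$ onto the null space of $A$. Put $c_0=\mu_u+2\sigma_u$.

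The density bound forces $c_0\ge1/2$. If $B$ is invertible and $u>0$, the unique saddle point is $z^\star=(x^\star,y^\star)$, where $y^\star=-(AA^\top)^{-1}As^\star$.

Let $T_{basis}$ be the least $T\ge1$ such that every PDHG step from the $T$-th on returns an $x$ with support $[m]$. Let $T_\varepsilon$ be the number of steps needed to reach an $\varepsilon$-optimal iterate, meaning that $\|(x,s)-(x^\star,s^\star)\|\le\varepsilon$.

### 3.2. Guarantees for the full sub-Gaussian model

**Theorem 3.1.** *Apply rPDHG with any $\omega\in[0,1/e]$ to the model of Definition 3.1. There are constants $C_0,C_1$, depending only and at most polynomially on $\sigma_A$, with the following property. For every $\delta\in(0,1]$, with probability at least $1-\delta-2e^{-m/C_0}-2^{-(d+1)}$, both bounds below hold.*

1. *(Optimal basis identification)*
$$T_{basis}\le\bar T:=C_1c_0\,mn\,\frac{\ln(3/\delta)}{\delta}.$$
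2. *(Fast local convergence) For all $\varepsilon>0$,*
$$T_\varepsilon\le\bar T+C_1\frac{\sqrt{mn}}{\delta}\ln^+\frac{c_0}{\varepsilon}.$$

Under the same hypotheses, the Stage-I bound of [15, Theorem 3.1] is $\widetilde O\big(m^{0.5}n^{3.5}/((d+1)\delta)\big)$. Theorem 3.1 gains a factor of at least $n$ for every $m<n$, and a factor of order $n^2$ when $d$ is bounded. It also has no logarithm of the dimension. The Stage-II term is that of [15].

### 3.3. Guarantees when the solution has mass near zero

**Condition 3.1.** There are $\alpha\in[0,1]$ and $\chi>0$ such that $\Pr[u_i\le\chi p^\alpha]\ge p$ for all $i$ and all $p\in(0,1/2]$.

By Markov's inequality, the condition always holds with $\alpha=0$. It holds with $\alpha=1$ when the densities are uniformly bounded below near zero, as for folded Gaussian or uniform $[0,1]$ components.

**Theorem 3.2.** *In the model of Definition 3.1, assume Condition 3.1 and $n\le C_3d$. Let $\omega\in(0,1/e]$. There are constants $C_0,C_1$, depending only on $\sigma_A,c_0,\chi,C_3,\omega$, such that for every $\delta\in(0,1]$, with probability at least $1-\delta-2e^{-m/C_0}$, both conclusions of Theorem 3.1 hold with*
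$$\bar T=C_1\,nm^{1-\alpha}\,\frac{\ln^2(3/\delta)}{\delta}\,\ln\frac n\delta.$$

Thus the safeguarded method meets the conjectured bound of [15] whenever $\alpha\ge1/2$. For $\alpha=1$ it identifies the basis in $\widetilde O(n/\delta)$ steps. The entries of $A$ need neither a density nor a symmetric law.

### 3.4. Lower bounds

Below, $A$ has standard Gaussian entries, $U_1,\dots,U_n$ are independent and uniform on $[0,1]$, and $C_0$ is a sufficiently large absolute constant. Both results hold for every $\omega\in[0,1/e]$.

**Theorem 3.3.** *Let $u_i=U_i$ for $i\le m$ and $u_i=1+U_i$ for $i>m$. If $\delta\in(0,1]$ and $C_0\ln^4(n/\delta)\le m\le n/(C_0\ln^2(n/\delta))$, then rPDHG started at the origin satisfies*
$$\Pr\Big[T_{basis}\ge\frac{m\sqrt n}{C_0\delta}\Big]\ge\frac{\delta}{16}.$$

The largest allowed $m$ gives $\widetilde\Omega(n^{1.5}/\delta)$. Hence no nearly linear bound holds on the whole model, even for Gaussian matrices.

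The proofs of Theorems 3.1 and 3.2 use $z_0=0$ only through the estimate $\|z_0-z^\star\|_M\le Cc_0\sqrt m$. They therefore apply simultaneously to all starting points in $Z$ within such a distance. In that form, both Stage-I bounds are tight up to logarithms.

**Theorem 3.4.** *Let $\alpha\in[0,1]$, $m\le n/2$ and $0<\delta\le1/C_0$. Let $u_i=U_i^\alpha+U_i$ for $i\le m$ and $u_i=U_i$ for $i>m$. This law belongs to the model and satisfies Condition 3.1 with $\chi=2$. With probability at least $\delta/8$, there is a starting point $z_0\in Z$ with $\|z_0-z^\star\|_M\le C_0\sqrt m$ from which*
$$T_{basis}\ge\frac{nm^{1-\alpha}}{C_0\,\delta\sqrt{\ln(2m)}}.$$

Two questions remain open. We do not prove Theorem 3.2 for $\omega=0$. Also, for the start $z_0=0$ and unrestricted laws of $u$, we only place the worst exponent of $n$ between $1.5$ and $2$.

## 4. Proof of Theorem 3.1

### 4.1. Lemmas on random matrices

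**Lemma 4.1 ([10, Theorems 1.1 and 4.1]).** *Let $X\in\mathbb R^{p\times q}$ be a sub-Gaussian matrix, let $k=p-q+1\ge1$, and let $t>0$.*

(a) $\Pr[\sigma_q(X)\le tk/\sqrt p]\le(Ct)^k+e^{-p/C}$, *with $C$ polynomial in $\sigma_A$.*

(b) *If $k\le p/C$, the distance from a given column to the span of the others is less than $t\sqrt k$ with probability at most $(Ct)^k+e^{-p/C}$.*

**Lemma 4.2.** *Let $X\in\mathbb R^{p\times q}$ be a sub-Gaussian matrix, $W$ a fixed matrix and $v$ a fixed unit vector. Then*
$$\Pr\big[\,\big|\|WXv\|-\|W\|_F\big|>t\,\big]\le2e^{-t^2/(C\|W\|^2)}\qquad(t>0),\tag{4.1}$$
$$\Pr\big[\|WX\|>C(\|W\|_F+\sqrt t\,\|W\|)\big]\le e^{-t}\qquad(t\ge q).\tag{4.2}$$

*Proof.* The vector $Xv$ has independent, centered, unit-variance coordinates with parameter $\sigma_A$, so (4.1) is [11, Theorem 2.1]. A union bound over a $1/2$-net with $5^q$ points gives (4.2). ∎

The next lemma extends the argument of [15, Lemma 5.1] to rectangular matrices.

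**Lemma 4.3.** *Let $X\in\mathbb R^{m\times(m-p)}$ be a sub-Gaussian matrix, where $0\le p<m$, and let $t\in(0,1/2]$. With probability at least $1-2t^{p+1}-Ce^{-m/C}$, it has full column rank and*
$$\|X^\dagger\|\le\frac{C\sqrt m}{t(p+1)},\qquad\|X^\dagger\|_F\le\frac Ct\sqrt{\frac m{p+1}}.$$

*Proof.* The $j$-th smallest singular value of $X$ is at least the smallest singular value of its first $m-p-j+1$ columns. By Lemma 4.1(a), this exceeds $t(p+j)/(C\sqrt m)$ except with probability $t^{p+j}+e^{-m/C}$. Take a union bound over $j$ and use $\sum_{j\ge1}(p+j)^{-2}\le2/(p+1)$. ∎

### 4.2. Worst-case iteration bounds of rPDHG

In this subsection $B$ is invertible, $u>0$, and constants are absolute. Let $D_\ell=\|z_\ell-z^\star\|_M$, and let $k_\ell$ be the length of loop $\ell$.

**Lemma 4.4 (after [1, 3]).** *All points produced after $z_\ell$ lie within $M$-distance $D_\ell$ of $z^\star$. Moreover, $r_{\ell+1}\le2D_\ell$ and $\theta_1\le8\kappa D_0$. For $\ell\ge1$,*
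$$\theta_{\ell+1}\le\theta_\ell/e,\qquad k_\ell\le1+8e\kappa D_\ell/\theta_\ell.$$

*Proof.* The optimality conditions of (2.1) give, for all $\hat z\in Z$,
$$L(x^+,\hat y)-L(\hat x,y^+)\le\tau^{-1}(z-z^+)^\top M(z^+-\hat z)\le\kappa\big(\|\hat z-z\|_M^2-\|\hat z-z^+\|_M^2\big).$$
Taking $\hat z=z^\star$ and using convexity proves the distance claims. Summing over $k$ steps gives
$$L(\bar x,\hat y)-L(\hat x,\bar y)\le\kappa\|\hat z-z_\ell\|_M^2/k.$$
For $r=\|\bar z-z_\ell\|_M\le2D_\ell$, it follows that $\rho(r;\bar z)\le4\kappa r/k\le8\kappa D_\ell/k$. The remaining claims follow from (2.3). ∎

The same inequalities show that a radius or gap vanishes only at $z^\star$, where the method stays. We may therefore assume that these quantities are positive.

**Lemma 4.5.** *Let $z\in Z$, $s=c-A^\top y$ and $\rho=\rho(r;z)$. There is $s'\ge0$ such that*
$$\|Ax-b\|\le\lambda\rho,\qquad\|s-s'\|\le\rho,\qquad s^{\star\top}x+x^{\star\top}s'\le\rho\,(r+2\|z-z^\star\|_M).$$

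*Proof.* Varying only $\hat y$ in the definition of $\rho$ gives the first bound. Varying only $\hat x$ and using Lagrange duality gives
$$r\rho\ge\max\{-s^\top h:\|h\|\le r,\ x+h\ge0\}=\min_{s'\ge0}\{x^\top s'+r\|s-s'\|\}.$$
A minimizer satisfies $\|s-s'\|\le\rho$ and $x^\top s'\le r\rho$. Finally,
$$s^{\star\top}x+x^{\star\top}s'=x^\top s'+(x-x^\star)^\top(s-s')+(Ax-b)^\top(y-y^\star),$$
and (2.2) gives the third bound. ∎

Define
$$\Gamma_p=\max_{j>m}\frac{1+\|B^{-1}A_j\|}{u_j},\qquad\Gamma_d=\max_{i\le m}\frac{\lambda\|B^{-\top}e_i\|}{u_i},\qquad\Gamma=\max\{\Gamma_p,\Gamma_d\}.$$
Also put $a=\lambda\|B^{-1}\|$, $R=\max\{D_0,\|x^\star\|\}$ and $\xi=\min_iu_i$. Then $1\le a\le\lambda\|B^{-1}\|_F\le\Gamma R$.

We have $x_B-x_B^\star=B^{-1}(Ax-b-Nx_N)$ and $y^\star-y=B^{-\top}s_B$. Hence, for all $x,s'\ge0$,
$$\begin{aligned}\|x-x^\star\|&\le\|B^{-1}\|\,\|Ax-b\|+\Gamma_p\,s^{\star\top}x,\\ \lambda\|y-y^\star\|&\le a\|s-s'\|+\Gamma_d\,x^{\star\top}s'.\end{aligned}\tag{4.3}$$

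**Proposition 4.6.** *For every $\eta>0$, rPDHG reaches $D_\ell\le\eta$ within*
$$C\kappa\Gamma R+C\kappa a\ln^+(R/\eta)$$
*steps, and within $C+\ln(\kappa\Gamma R)+\ln^+(R/\eta)$ outer loops. All later iterates have support $[m]$ if $\eta\le\xi/(5\kappa)$, and they are $\varepsilon$-optimal if $\eta\le\varepsilon/(2\kappa)$.*

*Proof.* Combine (2.2), (4.3) and Lemma 4.5, using $r_\ell+2D_\ell\le4D_{\ell-1}$. Together with Lemma 4.4, this gives
$$D_\ell\le\theta_\ell(3a+5\Gamma D_{\ell-1}),\qquad k_\ell\le C\kappa(a+\Gamma D_{\ell-1}).\tag{4.4}$$

Let $\ell_0\ge1$ be the first index with $\theta_{\ell_0}\le1/(20\Gamma)$. Then $\ell_0\le2+\ln(160\kappa\Gamma R)$. The numbers $1/\theta_\ell$ grow by a factor of at least $e$ per loop, so
$$\sum_{\ell<\ell_0}k_\ell\le\ell_0+8e\kappa R\,\frac{20\Gamma}{1-1/e}\le C\kappa\Gamma R.$$

For $j\ge1$, (4.4) gives $D_{\ell_0+j}\le\frac3{20}Re^{-j}+\frac14D_{\ell_0+j-1}$. Since $\frac3{20}+\frac e4<1$, induction yields $D_{\ell_0+j}\le Re^{-j}$ for all $j\ge0$. Thus $k_{\ell_0+j}\le C\kappa(a+\Gamma Re^{-j})$. Summing over $j<\lceil\ln^+(R/\eta)\rceil$ proves both counts.

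From then on, $\|x-x^\star\|\le\sqrt2\eta$ and $\|s-s^\star\|\le\sqrt2\kappa\eta$, which gives the accuracy claim. If $\eta\le\xi/(5\kappa)$, then $x_B>0$, and for $j>m$,
$$x_j-\tau s_j\le3\eta/\sqrt2-\xi/(2\kappa)<0.$$
Every later step therefore sets $x_N=0$. ∎

### 4.3. Proof of Theorem 3.1

**Roadmap.** We bound $\kappa$ and $R$, then $\Gamma$, and then apply Proposition 4.6. Write $\Lambda=\ln(3/\delta)/\delta$.

**Step 1. Bounds on $\kappa$ and $R$.** Except with probability $2^{-(d+1)}+Ce^{-m/C}$,
$$\|A\|\le C\sqrt n,\qquad\lambda=\sigma_m(A)\ge\frac d{C\sqrt n},\qquad R\le Cc_0\sqrt m.\tag{4.5}$$
The first two bounds follow from (4.2) and Lemma 4.1(a).

For the third, a net argument gives $\|x^\star\|\le Cc_0\sqrt m$ and $\|s^\star\|\le\|u\|\le Cc_0\sqrt n$. Conditionally on $u$, (4.1) gives $\|As^\star\|\le C\sqrt m\|s^\star\|$. Each of these fails with probability at most $e^{-m}$. Now
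$$\lambda\|y^\star\|\le\min\{\|s^\star\|,\ \|As^\star\|/\lambda\}.$$
The first term is at most $Cc_0\sqrt m$ when $d\le m$, and the second is when $d>m$.

**Step 2. Tail bound of $\Gamma$.** Let $Y=(1+\|B^{-1}\|_F)/\sqrt m$, with $Y=\infty$ if $B$ is singular. Lemma 4.3 gives $\Pr[Y>v]\le C/v+Ce^{-m/C}$.

We have $\Pr[u_i\le t]\le t$, $\mathrm E[\|B^{-1}A_j\|\mid B]\le\|B^{-1}\|_F$ for $j>m$, and $\sum_i\|B^{-\top}e_i\|\le\sqrt m\|B^{-1}\|_F$. Union bounds therefore give
$$\Pr[\Gamma_p>td\sqrt m\mid B]\le Y/t,\qquad\Pr[\Gamma_d>t\lambda m\mid B]\le Y/t.$$
For $t\ge1$, each unconditional probability is at most
$$\mathrm E\min\{1,Y/t\}=\frac1t\int_0^t\Pr[Y>v]\,dv\le\frac{C(1+\ln t)}t+Ce^{-m/C}.$$
Take $t=C\Lambda$, and use Lemma 4.3 and the density bound once more. Except with probability $\delta/2+Ce^{-m/C}$,
$$\Gamma_p\le Cd\sqrt m\,\Lambda,\quad\Gamma_d\le C\lambda m\Lambda,\quad\|B^{-1}\|\le C\sqrt m/\delta,\quad\xi\ge\delta/(8n).\tag{4.6}$$

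**Step 3. Conclusion.** On (4.5) and (4.6) we have $\kappa\le Cn/d$ and $\kappa\lambda\le C\sqrt n$. The factor $d$ cancels, leaving
$$\kappa\Gamma R\le Cc_0mn\Lambda,\qquad\kappa a\le C\sqrt{mn}/\delta.$$
The logarithms in Proposition 4.6 satisfy
$$\ln^+\frac{5\kappa R}\xi\le\ln\frac{Cc_0n^3}\delta\le Cc_0\sqrt n\ln\frac3\delta,\qquad\ln^+\frac{2\kappa R}\varepsilon\le\ln(Cn^2)+\ln^+\frac{c_0}\varepsilon.$$
Both iteration bounds follow. The stated probability follows from $\min\{1,Ce^{-m/C}\}\le2e^{-m/C_0}$, where $C\ge2$ and $C_0=C\log_2C$. ∎

## 5. Proof of Theorem 3.2

### 5.1. A helper lemma on random matrices

The following lemma is proved in Appendix A.

**Lemma 5.1.** *There are an integer $Q\ge2$ and a constant $C$, depending only on $\sigma_A$, with the following property. Let $G=UX$, where $U\in\mathbb R^{p\times m}$ is fixed with orthonormal rows and $X\in\mathbb R^{m\times K}$ is a sub-Gaussian matrix. With probability at least $1-Ce^{-K/C}$:*

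(a) *If $p\le K/Q$, then $\|v\|\le C\|(G^\top v)_-\|/\sqrt K$ for all $v\in\mathbb R^p$.*

(b) *If $K-K/Q\le p\le K$, then $\|v\|\le C\big(\|v_-\|+\|Gv\|/\sqrt K\big)$ for all $v\in\mathbb R^K$.*

### 5.2. Proof of Theorem 3.2

**Roadmap.** The bounds (4.3) ignore the constraints $x_B\ge0$ and $s_N'\ge0$. We show that the $Qk$ tightest of these constraints block movement along the $k$ cheapest edges. Combining all scales $k$ gives a quadratic error bound, which controls every outer loop.

**Step 1. Order statistics.** Let $k_0=\lceil C\ln(3/\delta)\rceil\ge2$. A *scale* is a number $k\in\{k_0,2k_0,4k_0,\dots\}$ with $k\le m/C'$. We choose $C'$ so that $K:=Qk\le\min\{m,d\}/4$, and so that Lemma 4.1(b) applies to $m\times(m-k)$ matrices.

Sort $u_B$ and $u_N$ increasingly and permute the columns accordingly. This does not change the conditional law of $A$ given $u$.

In a block of size $q$, the $j$-th smallest component is below $j/(e^2q)$ with probability at most $\binom qj(j/(e^2q))^j\le e^{-j}$. For $j\le q/4$, it exceeds $\chi(2j/q)^\alpha$ with probability at most $e^{-j/4}$, by Condition 3.1 and the Chernoff bound. Hence, except with probability $\delta/4$,
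$$u_i\ge\frac i{e^2m}\ \ (k_0\le i\le m),\qquad u_{m+j}\ge\frac j{e^2n}\ \ (k_0\le j\le d),\tag{5.1}$$
and, at every scale,
$$\max\{u_K,u_{m+K}\}\le C(k/m)^\alpha.\tag{5.2}$$

Fix such a $u$ and a scale $k$. The estimates in Steps 2 and 3 fail with total probability at most $Ce^{-k/C}$. By the choice of $k_0$, the sum over all scales is at most $\delta/4$.

**Step 2. A primal bound at scale $k$.** Partition the columns into
$$I=[K],\qquad F=\{K+1,\dots,m+k\},\qquad O=\{m+k+1,\dots,n\}.$$
Then $|F|=m-p$ with $p=K-k$. By Lemma 4.3, $A_F$ has full column rank, and $W=A_F^\dagger$ satisfies
$$\|W\|\le C\sqrt m/k,\qquad\|W\|_F\le C\sqrt{m/k}.\tag{5.3}$$
Let the rows of $U$ be an orthonormal basis of $\operatorname{Im}(A_F)^\perp$. Conditionally on $A_F$, Lemma 5.1(b) applies to $G=UA_I$. Also, (4.2) with $t=K$ and with $t=j$ gives
$$\|WA_I\|\le C\sqrt{m/k},\qquad\|UA_{m+j}\|\le C\sqrt j,\qquad\|WA_{m+j}\|\le C\sqrt{mj}/k\qquad(j>k).$$

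Take any $x\ge0$. Put $h=x-x^\star$ and $S=\sum_{j>k}\sqrt j\,x_{m+j}$. By (5.1), $S\le Cnk^{-1/2}s^{\star\top}x$. We have $\|(h_I)_-\|\le\sqrt K u_K$ and $Gh_I=U(Ah-A_Ox_O)$, so
$$\|h_I\|\le C\sqrt k\,u_K+C(\|Ah\|+S)/\sqrt k.$$
Moreover, $h_F=W(Ah-A_Ih_I-A_Ox_O)$ and $\|h_O\|\le S/\sqrt k$. Therefore
$$\|h\|\le C\sqrt m\,u_K+C\sqrt m\,(\|Ah\|+S)/k.$$
With (5.2), this proves
$$\|x-x^\star\|\le C\sqrt m\,\|Ax-b\|+C\sqrt m\,(k/m)^\alpha+Cn\sqrt m\,k^{-3/2}\,s^{\star\top}x.\tag{5.4}$$

**Step 3. A dual bound at scale $k$.** Now let $F=\{k+1,\dots,m\}$ and $J=\{m+1,\dots,m+K\}$. Define $W$ and $U$ from $A_F$ as before. Then (5.3) holds, and Lemma 5.1(a) applies to the $k\times K$ matrix $G=UA_J$.

For $i\in F$, the norm of the row $W_i$ is the reciprocal of the distance from $A_i$ to the span of the other columns of $A_F$. Apply Lemma 4.1(b) with $Ct=e^{-1}\sqrt{k/i}$. Since $\sum_{i>k}(k/i)^{(k+1)/2}\le4$, we obtain $\|W_i\|\le C\sqrt i/k$ for all $i\in F$. Conditionally on $A_F$, (4.2) with $t=K$ and with $t=Qi$ then gives
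$$\|WA_J\|\le C\sqrt{m/k},\qquad\|W_iA_J\|\le Ci/k.$$

Take any $y$ and any $s'\ge0$. Put $f=s-s'$ and $g=x^{\star\top}s'$. Because $A_F^\top(y^\star-y)=s_F$, we can write
$$y^\star-y=U^\top v+w,\qquad w=W^\top(f_F+s_F').$$
By (5.1), $\sum_{i\in F}is_i'\le e^2mg$. Hence
$$\|w\|+\frac{\|A_J^\top w\|}{\sqrt k}\le C\frac{\sqrt m}k\|f\|+Cmk^{-3/2}g.$$
The inequality $s_J\ge f_J$ reads $G^\top v\ge-u_J+f_J-A_J^\top w$. Lemma 5.1(a) therefore gives
$$\|v\|\le Cu_{m+K}+C(\|f\|+\|A_J^\top w\|)/\sqrt k.$$
Altogether,
$$\|y-y^\star\|\le C\sqrt m\,\|s-s'\|+C(k/m)^\alpha+Cmk^{-3/2}\,x^{\star\top}s'.\tag{5.5}$$

**Step 4. A quadratic error bound.** Intersect the preceding events with (4.5) and (4.6). Since $d\ge n/C_3$, the intersection has the probability claimed in the theorem, and on it $\kappa\le C$.

We use an elementary fact. Suppose $g\ge0$ and $v\le\Delta_i+\gamma_ig$ for $i=0,\dots,q$, where the coefficients are nonnegative, $\Delta_0=\gamma_q=0$ and $\Delta_{i+1}\gamma_i\le H$. Then
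$$v\le2\sqrt{Hg}.$$
Indeed, for $v>0$ take the largest $i$ with $\Delta_i\le v/2$. Then $i<q$, $v/2\le\gamma_ig$ and $v/2<\Delta_{i+1}$. Multiply the last two inequalities.

Let $z\in Z$ with $\|z-z^\star\|_M\le R$. Apply the fact to
$$v=\|x-x^\star\|-C\delta^{-1}\sqrt m\,\|Ax-b\|,\qquad g=s^{\star\top}x,$$
with the following pairs $(\Delta,\gamma)$, in order:

- $(0,\ Cn\sqrt m\,\Lambda)$, from (4.3) and (4.6);
- $(C\sqrt m\,(k/m)^\alpha,\ Cn\sqrt m\,k^{-3/2})$ for increasing scales $k$, from (5.4);
- $(C\sqrt m,\ 0)$, from (4.5).

The largest scale is at least $m/(2C')$, and if there is no scale then $m\le C'k_0$. In either case, all consecutive products are at most
$$H:=Cnm^{1-\alpha}\Lambda\ln(3/\delta).$$

For the dual, take $v=\lambda(\|y-y^\star\|-C\delta^{-1}\sqrt m\,\|s-s'\|)$ and $g=x^{\star\top}s'$. By (4.3), (4.6) and (5.5), the same pairs are valid after multiplying each $\Delta$ by $\sqrt{n/m}$ and dividing each $\gamma$ by it. The products are unchanged.

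Insert Lemma 4.5 into these two bounds, note that $\sqrt{mn}/\delta\le H$, and enlarge the constant in $H$. We obtain
$$D_\ell\le H\rho_\ell+\sqrt{H\rho_\ell(r_\ell+2D_\ell)}\qquad(\ell\ge1).\tag{5.6}$$

**Step 5. Conclusion.** We claim that $D_\ell\le6H\theta_\ell/\omega$ for all $\ell\ge1$.

For $\ell=1$, either $D_1\le r_1\le\theta_1/\omega$, or (5.6) gives $D_1\le H\theta_1+\sqrt{3H\theta_1D_1}$ and hence $D_1\le5H\theta_1$. For $\ell\ge2$, induction and the safeguard give
$$r_\ell+2D_\ell\le4D_{\ell-1}\le24H\theta_\ell/\omega^2.$$
Then (5.6) yields $D_\ell\le(1+\sqrt{24})H\theta_\ell/\omega$, which proves the claim.

By Lemma 4.4, every loop has at most $CH$ steps, and $D_\ell\le CH\sqrt m\,e^{-\ell}$. For some $\ell_1\le C\ln(n/\delta)$,
$$CH\sqrt m\,e^{-\ell_1}\le\min\{1/\Gamma,\ \xi/(5\kappa),\ c_0/(2\kappa)\}.$$
The basis is therefore identified within $CH\ln(n/\delta)$ steps. By (4.4), each loop after $\ell_1$ has at most $C\kappa a\le C\sqrt{mn}/\delta$ steps. After $\lceil\ln^+(c_0/\varepsilon)\rceil$ such loops, $D_\ell\le\varepsilon/(2\kappa)$. ∎

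## 6. Proofs of the Lower Bounds

### 6.1. Proof of Theorem 3.3

**Roadmap.** We find a linear functional that must change substantially, but that increases slowly while $x_N=0$. We then show that $x_N$ stays zero. The constants $C$ below are absolute, and $C_0$ is chosen last.

**Step 1. A slow functional.** With probability at least $(1-e^{-\delta})-\delta/4\ge\delta/4$, we have $\delta/(4m)\le\xi\le\delta/m$. Condition on such a $u$, and relabel so that $\xi=u_1$.

Let $w=B^{-\top}e_1$. Then $1/\|w\|$ is distributed as the absolute value of a standard Gaussian. Both $m$ and $n/m$ are large. The standard Gaussian singular value bounds and Section 4.3 therefore show that, with probability at least $0.98$,
$$\|A\|\le2\sqrt n,\quad\lambda\ge\sigma_m(N)\ge\sqrt n/2,\quad R\le C\sqrt m,\quad a\le C\sqrt{mn},\quad\|w\|\ge1/3.\tag{6.1}$$

We have $w^\top y^\star=-u_N^\top N^\top(AA^\top)^{-1}w$. Given $B$ and $NN^\top$, the vector $N^\top(AA^\top)^{-1}w$ is rotation invariant. With probability at least $0.4$, its cosine with $-u_N$ exceeds $1/(10\sqrt d)$. On (6.1) its length is at least $\|w\|/(8\sqrt n)$. Since $\|u_N\|\ge\sqrt d$, these two events give
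$$w^\top y^\star\ge\|w\|/(80\sqrt n).\tag{6.2}$$

Define $\psi(z)=w^\top(y+\sigma Ax)$. A PDHG step with $x_N^+=0$ satisfies
$$\psi(z^+)-\psi(z)=\sigma w^\top(b-Ax^+)=\sigma(u_1-x_1^+)\le\frac{2\delta}{mn}.$$
Put $T=\lfloor m\sqrt n/(1000\delta)\rfloor$. As long as $x_N$ has stayed zero, every convex combination $z$ of the first $T$ iterates has $\psi(z)\le\|w\|/(160\sqrt n)$.

On the other hand, $\psi(z^\star)\ge w^\top y^\star$, and $|\psi(z)-\psi(z^\star)|\le4\|w\|\,\|z-z^\star\|_M/\sqrt n$. All these points therefore satisfy
$$\|z-z^\star\|_M\ge1/640.\tag{6.3}$$

**Step 2. The nonbasic variables stay zero.** We have $\Gamma\le(1+\kappa a)/\xi$. So on (6.1), Proposition 4.6 gives $D_{\ell_*}<1/640$ for $\ell_*=\lceil C\ln(n/\delta)\rceil$.

A *restricted run* is PDHG from the origin with $x_N$ held at zero. It lasts $T$ steps and has at most $\ell_*$ restarts, at prescribed times. All restricted runs together contain at most $\exp(C\ln^2(n/\delta))$ points.

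Since $c_B=B^\top y^\star$, each of these points is determined by $\mathcal D=(u,B,NN^\top,Nu_N)$, as is the event (6.1). The proof of Lemma 4.4 also applies to restricted runs, so each point is within $M$-distance $R$ of $z^\star$. Thus $v=N^\top(y-y^\star)$ has norm at most $C\sqrt m$.

Given $\mathcal D$, the law of $N$ is invariant under right multiplication by orthogonal matrices fixing $u_N$. The projection of $v$ onto $u_N$ has entries at most $2\|v\|/\sqrt d\le1/2$. The rest of $v$ is uniform on a sphere in $u_N^\perp$ of radius at most $C\sqrt m$. Each of its entries reaches $1/2$ with probability at most $e^{-n/(Cm)}$.

Take a union bound and use $n/m\ge C_0\ln^2(n/\delta)$. Except with probability $0.01$, all points of all restricted runs have $s_N=u_N-v>0$. This event, (6.1) and (6.2) hold together with conditional probability at least $1/4$.

On their intersection, induction shows that the actual run agrees with a restricted run until step $T$ or until $z_{\ell_*}$ is formed. By (6.3), $z_{\ell_*}$ cannot be formed by step $T$. So the first $T$ steps have $x_N=0$ and contain fewer than $\ell_*$ restarts.

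**Step 3. The support has not settled.** Suppose that $T_{basis}\le T/2$. Then, before step $T$, some loop contains $2k+1$ consecutive iterates with support $[m]$, where $k\ge T/(C\ell_*)$.

Along these iterates, the error in $(x_B,y)$ evolves by a linear map $\mathcal T$ satisfying
$$M_B(I-\mathcal T)=\tau\mathcal S\mathcal T,\qquad\mathcal S=\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix},$$
where $M_B$ is the restriction of $M$. Since $\mathcal S$ is skew-symmetric, $\mathcal T$ is nonexpansive in the $M$-norm. Hence
$$\mathcal A:=\frac1k\sum_{i=1}^k\mathcal T^i=\frac1{k\tau}\mathcal S^{-1}M_B(I-\mathcal T^k)$$
has $M$-operator norm at most $C\kappa a/k$.

Apply $\mathcal A^2$ to the error of the first of these iterates. The result is the error of a convex combination of them, and its norm is at most
$$C(a/k)^2R\le C\ell_*^2/\sqrt m<1/640,$$
because $m\ge C_0\ln^4(n/\delta)$. This contradicts (6.3). Thus $T_{basis}>T/2$ with probability at least $\delta/16$. ∎

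### 6.2. Proof of Theorem 3.4

With probability at least $\delta/4$, all components of $u_B$ are at least $(2m)^{-\alpha}$, and the smallest nonbasic component $u_j$ is at most $\delta/d$. Condition on such $u_B$, $j$ and $u_j$. The other nonbasic components are then independent, with densities at most $2$.

Let $h_j=1$ and $h_B=-B^{-1}A_j$, with all other components zero. Then $Ah=0$. Up to sign, $h/\|h\|$ is uniform on the unit sphere in its $m+1$ coordinates. Also, $\|h_B\|\ge\|B^{-1}\|\,|g|$ for a standard Gaussian $g$. Thus, with probability at least $3/4$,
$$C\|h\|\ge\max\{\sqrt m,\|B^{-1}\|\},\qquad\frac{\|h\|_\infty}{\|h\|}\le C\sqrt{\frac{\ln(2m)}m},\qquad\|A\|\le C\sqrt n.$$

Put $\gamma=u_j/\|h\|^2$ and $y_0=y^\star-\gamma B^{-\top}h_B$. The slack of $y_0$ equals $\gamma h$ on $[m]\cup\{j\}$, and $\|y_0-y^\star\|\le C\delta/d$.

For every other index $l$, the vector $y_0-y^\star$ is independent of $(u_l,A_l)$. So the probability that $\|y_0-y^\star\|\le C\delta/d$ while the slack $u_l-A_l^\top(y_0-y^\star)$ is negative is at most $C\delta/d$. After discarding a further probability $C\delta\le1/4$, all these slacks are nonnegative. The remaining event has total probability at least $\delta/8$.

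Let $t_0=(2m)^{-\alpha}/\|h\|_\infty$ and $z_0=(x^\star+t_0h,y_0)$. Then $z_0\in Z$ and $\|z_0-z^\star\|_M\le C\sqrt m$. For $\tau\gamma\le t\le t_0$, a PDHG step maps
$$(x^\star+th,\ y_0)\quad\text{to}\quad(x^\star+(t-\tau\gamma)h,\ y_0).$$
Restarting from an average does not decrease $t$. Since $x_j=t$, we conclude that
$$T_{basis}\ge\frac{t_0}{\tau\gamma}\ge\frac{(2m)^{-\alpha}\|h\|^2}{u_j\|h\|_\infty}\ge\frac{nm^{1-\alpha}}{C\delta\sqrt{\ln(2m)}}.\qquad∎$$

## Appendix A. Proof of Lemma 5.1

We may assume that $K$ exceeds any given constant, since the statement is otherwise vacuous for large $C$. The columns $g_i$ of $G$ are independent, centered and isotropic, and their one-dimensional unit marginals have parameter $\sigma_A$. By (4.2), $\|G\|\le C\sqrt K$ except with probability $e^{-K}$.

**Part (a).** For a fixed unit vector $v$, the variable $g_i^\top v$ has mean zero, variance one and bounded fourth moment. Hence $\mathrm E(g_i^\top v)_-=\frac12\mathrm E|g_i^\top v|\ge1/C$. The Paley–Zygmund and Chernoff inequalities give $\|(G^\top v)_-\|\ge\sqrt K/C$, except with probability $e^{-K/C}$.

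The map $v\mapsto\|(G^\top v)_-\|$ is $\|G\|$-Lipschitz. A sufficiently fine net of the unit sphere has at most $C^p$ points, so a union bound proves (a) when $Q$ is large.

**Part (b), Step 1. Comparison of norms.** Since $p\ge K/2$, (4.1) gives $\|Gv\|\ge\sqrt p/2$ for each fixed unit $v$, except with probability $2e^{-K/C}$. The unit vectors with at most $\zeta K$ nonzeros have a sufficiently fine net of size $(C/\zeta)^{\zeta K}$. For a small constant $\zeta$, a union bound gives $\|Gv\|\ge\sqrt K\|v\|/C$ for all vectors of this sparsity.

Removing the $\lfloor\zeta K\rfloor$ largest coordinates of an arbitrary $v$ leaves a vector of norm at most $\|v\|_1/\sqrt{\zeta K}$. Using the bound on $\|G\|$, we obtain
$$\|v\|\le C_*(\|Gv\|+\|v\|_1)/\sqrt K\qquad\text{for all }v,\tag{A.1}$$
where $C_*\ge1$ does not depend on $Q$.

**Step 2. A ridge regression estimate.** Put $\eta=1/(16C_*^2)$ and $\mu=\eta^2K$, and take $Q\ge1/\eta$. Let $\mathbf 1$ be the all-ones vector, and define
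$$V=\min_y\{\|G^\top y-\mathbf 1\|^2+\mu\|y\|^2\},\qquad\Omega=(GG^\top+\mu I)^{-1},\qquad P=I-G^\top\Omega G.$$
Then $V=\mathbf 1^\top P\mathbf 1$. We show that $\mathrm EV\le3\eta K$.

Let $V_i$, $\Omega_i$ and $y_i$ be the value, the resolvent and the minimizer after deleting $g_i$. Comparison with $y=0$ gives $\|y_i\|\le1/\eta$. The Sherman–Morrison formula gives the standard leave-one-out identities
$$P_{ii}=\frac1{1+g_i^\top\Omega_ig_i},\qquad(P\mathbf 1)_i=P_{ii}(1-g_i^\top y_i).$$

The quantity $g_i^\top\Omega_ig_i$ is a quadratic form in the independent entries of $X_i$. Given the other columns, it has mean $\operatorname{tr}\Omega_i$ and variance at most $C\|\Omega_i\|_F^2\le C/(\eta^4K)$. So $\pi_i:=1/(1+\operatorname{tr}\Omega_i)$ satisfies
$$\mathrm E(P_{ii}-\pi_i)^2\le C/(\eta^4K).$$
Since $\mathrm E[\pi_ig_i^\top y_i]=0$, the Cauchy–Schwarz inequality gives
$$\mathrm EV\le\mathrm E\operatorname{tr}P+C\eta^{-3}\sqrt K.$$

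If $\operatorname{tr}\Omega\le1/\eta$, then $\operatorname{tr}P=\mu\operatorname{tr}\Omega+K-p\le2\eta K$. Otherwise $\operatorname{tr}\Omega_i\ge\operatorname{tr}\Omega>1/\eta$, so $\pi_i\le\eta$ for all $i$. In both cases,
$$\operatorname{tr}P\le2\eta K+\sum_i|P_{ii}-\pi_i|.$$
Hence $\mathrm EV\le3\eta K$ for large $K$.

**Step 3. Concentration and conclusion.** We have $0\le V-V_i\le(1-g_i^\top y_i)^2$, and $V_i$ does not depend on $g_i$. Let $\mathrm E_i$ denote conditional expectation given $g_1,\dots,g_i$. The martingale differences
$$(\mathrm E_i-\mathrm E_{i-1})V=(\mathrm E_i-\mathrm E_{i-1})(V-V_i)$$
are conditionally sub-exponential with norm at most $C/\eta^2$, by Jensen's inequality. Bernstein's inequality for martingales gives $V\le4\eta K$, except with probability $e^{-K/C}$.

The minimizer $y$ then satisfies $\|y\|\le1/\eta$ and $\|G^\top y-\mathbf 1\|\le\sqrt K/(2C_*)$. For every $v$,
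$$\|v\|_1=\mathbf 1^\top v+2\|v_-\|_1\le\frac{\|Gv\|}\eta+\frac{\sqrt K}{2C_*}\|v\|+2\sqrt K\|v_-\|.$$
Substitute this into (A.1) and move $\|v\|/2$ to the left side. ∎
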